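# How to Spend a Utility Budget: Optimal Tolerance Schedules for Implicit Gradient Surgery

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit gradient surgery trades unlearning against utility through a per-step tolerance, which is currently chosen by search. Because the tolerance accumulates, a single run moves along the utility-unlearning tradeoff curve. We ask which tolerance schedule makes the checkpoints of one $T$-step run approximate this curve best. For smooth convex losses, we determine the worst-case error up to constant factors. The best constant tolerance has error $\Theta(T^{-4/9})$. The best schedule fixed in advance releases the budget in bursts and has error $\Theta(\sqrt{\log T/T})$. A feedback rule that needs no additional backpropagation has error $\Theta(T^{-2/3})$, which no momentum-free reweighting with bounded steps can improve. The three rates differ because a run accumulates displacement in flat directions and must later undo it. The lower bounds also cover ordinary continuation in the scalarization weight, and show that warm starts can be polynomially worse than restarts.

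## 1 Introduction

Approximate machine unlearning fine-tunes a pre-trained model to lower an unlearning loss while limiting the growth of a retaining loss. Zhou et al. [1] allow the retaining loss to grow at a rate $\varepsilon_t$, called the tolerance. Their algorithm, EUPMU, steers the weight of the retaining loss by its observed changes, and so needs one backpropagation per step. Among their limitations, they note that theory does not say how to choose $\varepsilon_t$.

A search over tolerances serves to compare models with different tradeoffs. However, the utility budget after $t$ steps is the sum of the earlier allowances, so one run already passes through a range of budgets. If its checkpoints were nearly optimal along the way, that run could replace the search. This gives a criterion for the tolerance: *which schedule makes one run trace the tradeoff curve most accurately?*

The convex guarantee in [1] concerns a single unspecified weight, and it assumes bounded iterates and a rapidly vanishing weight step. The path-following guarantees that we know either count solved subproblems [3, 4] or assume strong convexity [5, 6, 7]. This paper makes the following contributions.

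1) We formulate the *tolerance scheduling problem* and show that one EUPMU run approximates the curve uniformly over a fixed range of weights. Neither strong convexity nor bounded iterates are needed.

2) We prove matching upper and lower bounds for three classes of schedules.

| Tolerance | Optimal worst-case error | An optimal schedule |
|---|---|---|
| Constant | $\Theta(T^{-4/9})$ | $\varepsilon_t\propto 1/T$ |
| Fixed in advance | $\Theta(\sqrt{\log T/T})$ | equally spaced bursts |
| Adaptive | $\Theta(T^{-2/3})$ | bursts triggered by a certificate |

3) We identify the cause of the separation. With a constant tolerance, the iterates can drift to distance of order $T^{1/6}$ although every tradeoff is attained within distance one. Feedback, weight decay and restarts each recover the rate $T^{-2/3}$.

## 2 Background

We recall the algorithm and define the error of a run. Earlier work is discussed in Appendix A.

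### 2.1 Implicit Gradient Surgery

Let $\ell_u$ and $\ell_r$ be the unlearning and retaining losses, let $\theta_0\in\mathbb R^n$ be the pre-trained model, and write $\mathcal C_\lambda=\ell_u+\lambda\ell_r$. With step sizes $\alpha,\beta$ and tolerances $\varepsilon_t\ge0$, EUPMU iterates

$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\alpha d_t,\qquad d_t=\nabla \mathcal C_{\lambda_t}(\theta_t),\\
\lambda_{t+1}&=\Pi_{[0,D]}\Big(\lambda_t+\tfrac{\beta}{\alpha}\big(\ell_r(\theta_{t+1})-\ell_r(\theta_t)\big)-\beta\varepsilon_t\Big),
\end{aligned}\tag{1}
$$

where $\Pi_{[0,D]}$ denotes clipping. The checkpoints are $S_T=\{\theta_0,\dots,\theta_T\}$.

**Assumption 2.1.** Both losses are convex and $G$-smooth. For every $\lambda\ge0$, $\mathcal C_\lambda$ has a minimizer within distance $R$ of $\theta_0$.

An *instance* is a pair of losses satisfying this assumption, in any dimension.

### 2.2 The Tradeoff Curve

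As usual in path following, we consider a compact range of positive weights. After rescaling $\ell_r$, we take it to be $[\nu,1]$ with a fixed $\nu\in(0,1/4]$.

**Definition 2.2.** The gap of a set $S$ of models is
$$
\operatorname{Gap}(S)=\sup_{\lambda\in[\nu,1]}\Big(\inf_{\theta\in S}\mathcal C_\lambda(\theta)-\min \mathcal C_\lambda\Big).
$$

**Does a Small Gap Replace the Search?** It does for weights away from the ends of the range.

**Proposition 2.3.** Let $\theta^*$ minimize $\mathcal C_\lambda$ for some $\lambda\in[2\nu,1/2]$. Then some convex combination $\hat\theta$ of two checkpoints satisfies
$$
\ell_u(\hat\theta)\le\ell_u(\theta^*)+2\operatorname{Gap}(S_T),\qquad \ell_r(\hat\theta)\le\ell_r(\theta^*)+2\operatorname{Gap}(S_T).
$$

## 3 Optimal Tolerance Schedules

We state the scheduling problem and rewrite (1) as descent on a moving penalty. We then give three schedules and show that each is optimal in its class.

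### 3.1 Tolerance Scheduling Problem

Define the *gain* $\gamma=GR^2\beta/\alpha$ and the *release* $v_t=\beta\varepsilon_t$, and fix $D=3$. Our upper bounds use the **standard setting**
$$
\alpha=\frac1{32G},\qquad \gamma=1,\qquad \lambda_0=2 .
$$
The positive initial weight starts the run on the utility side of the curve.

Our lower bounds hold in every **admissible setting**
$$
0<\alpha\le\frac1{32G},\qquad 0\le\gamma\le1,\qquad 0\le\lambda_0\le2,
$$
and these parameters may depend on $T$. This includes the initialization $\lambda_0=0$ of [1]. For $\gamma=0$ we read (1) as $\lambda_{t+1}=(\lambda_t-v_t)_+$. This is warm-started gradient descent with decreasing weights.

A schedule $(v_t)$ is *preset* if it depends only on $G,R,T,\nu$ and the setting. It is *constant* if, in addition, it does not vary with $t$. An *adaptive* schedule may also depend on the run so far. The problem is to minimize the largest gap over all instances.

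### 3.2 Surgery as a Moving Penalty

Normalize so that $G=R=1$, $\theta_0=0$ and $\min\ell_u=\min\ell_r=0$. Define
$$
P_c(\theta)=\ell_u(\theta)+\tfrac12(\ell_r(\theta)-c)_+^2,\qquad c_t=\ell_r(\theta_t)-\lambda_t .
$$
We call $c_t$ the *anchor*.

**Proposition 3.1.** In the standard setting with $\sum_t v_t\le7$, the upper clip is never active, and
$$
d_t=\nabla P_{c_t}(\theta_t),\qquad c_{t+1}=\min\{c_t+v_t,\ \ell_r(\theta_{t+1})\}.
$$

The tolerance therefore sets the speed of the anchor. As the anchor advances, the minimizers of $P_c$ traverse the tradeoff curve.

### 3.3 Three Schedules

**Constant schedule.** Set $v_t=5/T$.

**Burst schedule.** Let $\delta=(\log T/T)^{1/4}$, $K=\lceil5/\delta\rceil$ and $\tau=\lfloor T/K\rfloor$. Set $v_t=\delta$ when $t+1\in\{\tau,2\tau,\dots,K\tau\}$, and $v_t=0$ otherwise.

**Feedback schedule.** Let $\delta=C_0T^{-1/3}$ for a sufficiently large absolute constant $C_0$. Set $v_t=\delta$ at the first $K=\lceil4/\delta\rceil$ steps that satisfy
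$$
w_t:=\langle d_t,\theta_t-\theta_0\rangle+R\|d_t\|\le\tfrac12GR^2\delta^2, \tag{2}
$$
and $v_t=0$ otherwise. The test uses only the gradient already computed in (1).

### 3.4 Theoretical Analysis

Throughout, $T$ is sufficiently large in terms of $\nu$, and $\lesssim,\gtrsim$ hide absolute constants. The lower bounds allow arbitrary averaging of checkpoints.

**Theorem 3.2 (Constant Tolerance).** In the standard setting, the constant schedule gives
$$\operatorname{Gap}(S_T)\lesssim GR^2\,T^{-4/9}$$
on every instance. For every admissible setting and every constant $v\ge0$, some instance has $\operatorname{Gap}(\operatorname{conv}S_T)\gtrsim GR^2\,T^{-4/9}$.

One untuned run thus recovers the curve, and no other constant tolerance improves the worst-case rate. Spending the budget unevenly does improve it.

**Theorem 3.3 (Preset Tolerance).** In the standard setting, the burst schedule gives
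$$\operatorname{Gap}(S_T)\lesssim GR^2\sqrt{\log T/T}$$
on every instance. For every admissible setting and every preset schedule, some instance has $\operatorname{Gap}(\operatorname{conv}S_T)\gtrsim GR^2\sqrt{\log T/T}$.

In particular, the logarithm is necessary. A better schedule must react to the run.

**Theorem 3.4 (Adaptive Tolerance).** In the standard setting, the feedback schedule gives
$$\operatorname{Gap}(S_T)\lesssim GR^2\,T^{-2/3}$$
on every instance. Conversely, there is an instance on which $\operatorname{Gap}(\operatorname{conv}S_T)\gtrsim GR^2\,T^{-2/3}$ for every sequence of the form
$$
\theta_{t+1}=\tilde\theta_t-a_t\nabla\ell_u(\tilde\theta_t)-b_t\nabla\ell_r(\tilde\theta_t),\qquad \tilde\theta_t\in\operatorname{conv}S_t,\quad 0\le a_t\le 2/G,\quad b_t\in\mathbb R. \tag{3}
$$

The class (3) contains explicit unilateral surgery with any tolerances and step sizes at most $2/G$. Its second backpropagation therefore gives no better rate.

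**Remark 3.5.** Two other modifications attain $O(GR^2T^{-2/3})$ without feedback. One adds weight decay of strength $GT^{-2/3}$ toward $\theta_0$ to the constant schedule. The other runs gradient descent on $P_c$ for a grid of anchors and restarts from $\theta_0$ each time. By Theorem 3.3, these restarts are polynomially better in the worst case than every admissible preset warm-started run.

All proofs are in Appendix C.

## 4 Hard Instances

We describe the mechanism informally. The retaining loss depends on one coordinate $z$, which records the position on the curve. While $z$ crosses a window of width $\delta$, the unlearning loss pushes a fresh coordinate toward one. Convexity permits a force of order $\delta^2$. Once the window is passed, the loss is flat in that coordinate, so the run keeps its value. An optimal model does not need it.

With a constant tolerance, a window is occupied for about $\delta T$ steps. The push succeeds when $\delta^3T\approx1$. After $1/\delta$ windows, the squared distance from $\theta_0$ is $\rho^2\approx T^{1/3}$.

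A later window of width $\delta'$ charges $\delta'^2$ for the accumulated displacement. Undoing it takes $\rho^2/\delta'^2$ steps, while $\delta'T$ are available. Equating these gives $\delta'^2\approx T^{-4/9}$.

Bursts help because they dwell in fewer windows. However, a suitably built window adds a logarithm to $\rho^2$ during a long stay, which accounts for Theorem 3.3.

## 5 Conclusion

For smooth convex losses, one run of implicit gradient surgery approximates the tradeoff curve at a rate determined by its tolerance schedule. Constant, preset and adaptive schedules have three different optimal rates. The best of these is attained by releasing budget only when the current gradient certifies that the previous release has been used.

## References

[1] S. Zhou, T. Yu, Z. Zhang, H. Chang, X. Zhou, D. Wu, H. Zhao. Efficient utility-preserving machine unlearning with implicit gradient surgery. NeurIPS, 2025.

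[2] J.-B. Fest, T. Heikkilä, I. Loris, S. Martin, L. Ratti, S. Rebegoldi, G. Sarnighausen. On a fixed-point continuation method for a convex optimization problem. arXiv:2212.12256.

[3] J. Giesen, J. Mueller, S. Laue, S. Swiercy. Approximating concavely parameterized optimization problems. NeurIPS, 2012.

[4] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, I. Takeuchi. Safe grid search with optimal complexity. ICML, 2019.

[5] E. Bergou, Y. Diouane, V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979.

[6] H. Liu, P. Grigas. New methods for parametric optimization via differential equations. arXiv:2306.08812.

[7] Q. Dong, P. Grigas, V. Gupta. Beyond discretization: learning the optimal solution path. AISTATS, 2025.

[8] L. Jiang, C. Huang, L. Chen. SURF: steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619.

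[9] A. Chaudhry, M. Ranzato, M. Rohrbach, M. Elhoseiny. Efficient lifelong learning with A-GEM. ICLR, 2019.

[10] M. J. D. Powell. A method for nonlinear constraints in minimization problems. In *Optimization*, Academic Press, 1969.

[11] G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.

[12] A. Stooke, J. Achiam, P. Abbeel. Responsive safety in reinforcement learning by PID Lagrangian methods. ICML, 2020.

[13] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, G. Giannakis. Time-varying convex optimization: time-structured algorithms and applications. Proc. IEEE, 2020.

[14] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.

[15] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program., 2014.

[16] J. Ash, R. Adams. On warm-starting neural network training. NeurIPS, 2020.

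## A Related Work

**Gradient surgery.** One-sided projection against a reference gradient appears in A-GEM [9]. The tolerance and the update (1) are from [1].

**Tracing tradeoff curves.** The closest work is by Fest et al. [2], who vary the weight within one proximal-gradient run so that the iterates sample the curve. Their convergence rate concerns the limiting objective. Giesen et al. [3] and Ndiaye et al. [4] bound the number of subproblems needed for uniform accuracy. Bounds on total work are given in [5, 6, 7] under strong convexity, and SURF [8] steers the weight to cover the front evenly. We know of no earlier matching bounds for the uniform error of a single run without strong convexity. Ash and Adams [16] observed that warm starts can hurt generalization and that shrinking the weights helps. Our separation concerns optimization error.

**Borrowed tools.** The function $P_c$ is a shifted penalty in the sense of Powell [10], and indexing the curve by $\ell_r-\lambda$ is Minty's parametrization [11]. Treating a multiplier update as a controller follows [12]. Recursions that combine descent with movement of the target are standard in time-varying optimization [13]. The certificate (2) is the Frank–Wolfe gap of a ball [14]. Huber functions are the classical hard instances for gradient descent [15].

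## B Algorithmic Details

**Algorithm 1: EUPMU with feedback tolerance.** The inputs are $\theta_0,G,R,T$. Use the standard setting and the feedback parameters $\delta,K$ of Section 3.3. For $t=0,\dots,T-1$:

1. Compute $d_t=\nabla\mathcal C_{\lambda_t}(\theta_t)$ by one backpropagation.
2. If (2) holds and fewer than $K$ releases have occurred, set $\varepsilon_t=\delta/\beta$. Otherwise set $\varepsilon_t=0$.
3. Update $\theta_{t+1}$ and $\lambda_{t+1}$ by (1).

Return the checkpoints.

## C Missing Proofs

### C.1 Normalization

Rescale so that $G=R=1$ and $\theta_0=0$. This preserves $\gamma$ and $v_t$. Write $u=\ell_u$ and $r=\ell_r$, and let $p_\lambda$ be a minimizer of $\mathcal C_\lambda$ in the unit ball.

For every $\theta$ we have $r(p_\lambda)\le r(\theta)+(u(\theta)-\min u)/\lambda$. Hence any limit point of $p_\lambda$ as $\lambda\to\infty$ minimizes $r$. Subtract constants so that $\min u=\min r=0$. Smoothness then gives
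$$
u(0),\,r(0)\le\tfrac12,\qquad r\le2\text{ on the unit ball},\qquad \|\nabla u\|^2\le2u,\qquad\|\nabla r\|^2\le2r .
$$
In the standard setting, $\alpha=1/32$, $c_0\in[-2,-3/2]$ and $P_{c_0}(0)\le5/2$.

### C.2 Proof of Proposition 2.3

Let $\eta=\operatorname{Gap}(S_T)$, and consider the convex hull of the points $(u(\theta_t)-u(\theta^*),\,r(\theta_t)-r(\theta^*))$. For each $\lambda'\in[\nu,1]$, the minimum of $a+\lambda'b$ over this polygon is at most $\eta$. By the minimax theorem, the polygon contains a point with $a+\nu b\le\eta$ and $a+b\le\eta$. Decrease $a$ until the point lies on an edge.

Optimality of $\theta^*$ gives $a+\lambda b\ge0$. If $b\ge0$, then $a\le\eta$ and $(1-\lambda)b\le\eta$. If $b<0$, then $\nu|b|\le(\lambda-\nu)|b|\le\eta$, so $a\le2\eta$. In both cases $a,b\le2\eta$. Convexity transfers these bounds to the corresponding combination of two checkpoints. ∎

### C.3 Proof of Proposition 3.1

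**Lemma C.1.** Let $P_c(\theta)\le5/2$, $c\le11/2$, $d=\nabla P_c(\theta)$ and $\alpha=1/32$. Then $\alpha\|d\|\le1/2$ and $P_c(\theta-\alpha d)\le P_c(\theta)-\frac\alpha2\|d\|^2$.

*Proof.* The weight $\lambda=(r(\theta)-c)_+$ is at most $\sqrt5$, so $r(\theta)\le8$. Thus $\|\nabla r(\theta)\|\le4$, $\|\nabla u(\theta)\|\le\sqrt5$ and $\|d\|\le5\sqrt5$. The step changes $r$ by at most $\frac{17}4\alpha\|d\|$ in absolute value. Since $u$, $r$ and $\frac12(\cdot)_+^2$ are 1-smooth,
$$
P_c(\theta-\alpha d)\le P_c(\theta)-\alpha\|d\|^2+\tfrac{\alpha^2}2\|d\|^2\big(1+\lambda+(17/4)^2\big).
$$
The last factor is less than 32. ∎

Suppose inductively that $P_{c_t}(\theta_t)\le5/2$ and $c_t\le c_0+\sum_{i<t}v_i$. Since $\lambda_t=r(\theta_t)-c_t\ge0$, we have $d_t=\nabla P_{c_t}(\theta_t)$. Before the upper clip, the next weight is $\lambda'=(r(\theta_{t+1})-c_t-v_t)_+$. By Lemma C.1,
$$
u(\theta_{t+1})+\tfrac12\lambda'^2=P_{c_t+v_t}(\theta_{t+1})\le P_{c_t}(\theta_{t+1})\le\tfrac52 .
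$$
Hence $\lambda'<3$ and the clip is inactive. The formula for $c_{t+1}$ follows, and
$$
P_{c_{t+1}}(\theta_{t+1})=P_{c_t+v_t}(\theta_{t+1}). \tag{4}
$$
This closes the induction. ∎

Since $r\ge0>c_0$, the formula also shows that $c_t\ge c_0$ for all $t$.

### C.4 Lemmas for the Upper Bounds

This subsection uses the standard setting with $\sum_tv_t\le7$. Write $P_c^*=\inf P_c$ and
$$
s(\theta,c)=\sqrt{2(P_c(\theta)-P_c^*)},\qquad s_t=s(\theta_t,c_t).
$$

**Lemma C.2.** Each $P_c$ has a minimizer $p$ in the unit ball. The number $\lambda^*(c)=(r(p)-c)_+$ is the same for all minimizers and is nonincreasing in $c$. For all $\theta$, with $\lambda^*=\lambda^*(c)$,
$$
\tfrac12s(\theta,c)^2\ge \mathcal C_{\lambda^*}(\theta)-\min\mathcal C_{\lambda^*}+\tfrac12\big((r(\theta)-c)_+-\lambda^*\big)^2. \tag{5}
$$
The function $s(\theta,\cdot)$ is 1-Lipschitz. Every $\lambda\in[0,1]$ equals $\lambda^*(c_\lambda)$ for some $c_\lambda\in[-1,2]$.

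*Proof.* Let $p$ minimize $P_c$ over the unit ball and put $\lambda^*=(r(p)-c)_+$. As $\nabla P_c(p)=\nabla\mathcal C_{\lambda^*}(p)$, the point $p$ minimizes $\mathcal C_{\lambda^*}$ over the ball. By Assumption 2.1 it does so globally. Thus the gradient vanishes, $p$ minimizes $P_c$ globally, and
$$P_c^*=\min\mathcal C_{\lambda^*}-\lambda^*c-\tfrac12\lambda^{*2}.$$
For any $\theta$ and $c'$, expanding the square gives
$$
P_{c'}(\theta)\ge\mathcal C_{\lambda^*}(\theta)-\lambda^*c'-\tfrac12\lambda^{*2}+\tfrac12\big((r(\theta)-c')_+-\lambda^*\big)^2 .
$$
Taking $c'=c$ proves (5), and hence the uniqueness of $\lambda^*$. Taking $c'=c+h$ gives $P^*_{c+h}\ge P_c^*-\lambda^*(c)h$. Adding the same inequality with the two anchors exchanged proves monotonicity.

By smoothness, $P_{c+h}(\theta)\le P_c(\theta)-(r(\theta)-c)_+h+h^2/2$. Subtracting the lower bound on $P^*_{c+h}$ and using (5) gives
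$$s(\theta,c+h)^2\le s(\theta,c)^2+2|h|s(\theta,c)+h^2,$$
which is the Lipschitz bound. Finally, for $c_\lambda=r(p_\lambda)-\lambda$ we have $\nabla P_{c_\lambda}(p_\lambda)=0$, so $\lambda^*(c_\lambda)=\lambda$. ∎

**Lemma C.3.** At every step,
$$
s_{t+1}\le s(\theta_{t+1},c_t)+v_t\le\sqrt{s_t^2-\alpha\|d_t\|^2}+v_t, \tag{6}
$$
$$
\tfrac12s_t^2\le w_t\le(1+\|\theta_t\|)\|d_t\|, \tag{7}
$$
$$
\|\theta_{t+1}\|^2\le\|\theta_t\|^2-2\alpha w_t+3\alpha\|d_t\|. \tag{8}
$$

*Proof.* Since $c_{t+1}\le c_t+v_t$, we have $P^*_{c_{t+1}}\ge P^*_{c_t+v_t}$. By (4), $s_{t+1}\le s(\theta_{t+1},c_t+v_t)$. Lemmas C.2 and C.1 now give (6).

If $p$ minimizes $P_{c_t}$ in the unit ball, convexity gives $s_t^2/2\le\langle d_t,\theta_t-p\rangle\le w_t$. The second inequality in (7) is Cauchy–Schwarz. For (8), expand $\|\theta_t-\alpha d_t\|^2$ and use $\alpha\|d_t\|\le1$. ∎

**Lemma C.4 (Initial phase).** If $m\ge1$ and $\sum_{t<m}v_t\le m^{-1/2}$, then $\|\theta_t\|\le3$ for all $t\le m$, and $s_{t_0}\le7m^{-1/2}$ for some $t_0\le m$.

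*Proof.* Let $p$ minimize $P_{c_0}$ in the unit ball. Convexity and Lemma C.1 give
$$
\|\theta_{t+1}-p\|^2\le\|\theta_t-p\|^2-\alpha s(\theta_{t+1},c_t)^2+\alpha s(p,c_t)^2. \tag{9}
$$
For $t<m$ we have $s(p,c_t)\le c_t-c_0\le m^{-1/2}$. Summing yields $\|\theta_t-p\|^2\le1+\alpha$ for $t\le m$, and $\sum_{t<m}s(\theta_{t+1},c_t)^2\le33$. Apply (6) at the smallest term. ∎

**Lemma C.5 (Coverage).** Let $\Delta<\nu$. Suppose that all $v_t\le\Delta$, that $s_t\le\Delta$ for $t_0\le t\le t_1\le T$, that $c_{t_0}\le-1$, and that $\sum_{t_0\le t<t_1}v_t\ge4$. Then $\operatorname{Gap}(S_T)\le2\Delta^2$.

*Proof.* Fix $\lambda\in[\nu,1]$ and suppose that $c_t<c_\lambda$ throughout $[t_0,t_1]$. Then (5) gives $\lambda_t\ge\lambda^*(c_t)-s_t\ge\nu-\Delta>0$ throughout. Hence $c_{t+1}=c_t+v_t$ at each step, and $c_{t_1}\ge2$, a contradiction.

At the first $t\ge t_0$ with $c_t\ge c_\lambda$, we have $c_t\le c_\lambda+\Delta$. Thus $s(\theta_t,c_\lambda)\le2\Delta$, and (5) completes the proof. ∎

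### C.5 Lemmas for the Lower Bounds

**The instances.** Write $\theta=(z,x)/2$ with $z\in\mathbb R$, and set
$$
r=\tfrac1{16}z^2,\qquad u=\tfrac18\Big(\tfrac12(z-1)^2+W(z,x)\Big).
$$
Let $H$ be the convex function with $H(0)=0$ and $H'(L)=\min\{1,L_+\}$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. A *window* $(y-\varrho,y+\varrho)$ has the gate $g(z)=1-\psi((z-y)/\varrho)$.

The function $W$ is a sum of terms with disjoint windows centered in $[1/2,2/3]$. There are two kinds of terms.

* A **bank** of scale $\delta$ and depth $J$ has radius $4\delta$ and its own coordinate $x_k$. It equals
$$
\kappa\delta^2\sum_{j=0}^J8^{-j}H(L_j),\qquad L_j=1+\tfrac j8A(x)-x_k-2^jg(z).
$$
* A **probe** of scale $\delta'$ has radius $\delta'/2$ and equals $\kappa\delta'^2H(A(x)-8g(z))$.

Each term has its own linear functional $A$ of norm at most one, with $A(e_k)=0$ for a bank. At depth zero we take $A=0$. We use at most $1/\delta$ banks, all of scale $\delta$, and at most one probe, with $\delta\le\delta'\le10^{-3}$.

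We fix a small absolute constant $\kappa\le1/2$ as follows. Along any line, the second derivative of a summand $H(L)$ is given almost everywhere by the quadratic form
$$H''\,\nabla L\nabla L^\top+H'\,\partial_z^2L\;e_ze_z^\top,\qquad H',H''\in[0,1].$$
At each $z$, at most one gate has nonzero derivatives. Also $\sum_j8^{-j}(4^j+(1+j/8)^2)<\infty$. After weighting and summing, the first parts form a positive semidefinite matrix of trace $O(\kappa)$, and the second parts form a multiple of $e_ze_z^\top$ of size $O(\kappa)$. For small $\kappa$, therefore, $-e_ze_z^\top\preceq\nabla^2W\preceq I$, and both losses are convex and 1-smooth in $\theta$. Decreasing $\kappa$ if needed, $|\partial_zW|$ is at most $\delta/4$ in bank windows, at most $\delta'/4$ in the probe window, and zero elsewhere.

Since $2^j\ge1+j$, each term has the following property.

> **(★)** If $z$ is outside its window, $x\ge0$ and $A(x)\le8$, then the term and its gradient vanish.

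For any $z$, take $x=e_k$ if $z$ lies in the window of bank $k$, and $x=0$ otherwise. Then $W(z,x)=0$. Assumption 2.1 follows, and for $y=1/(1+\lambda)$,
$$
\mathcal C_\lambda(\theta)-\min\mathcal C_\lambda=\tfrac18\Big(\tfrac{1+\lambda}2(z-y)^2+W(z,x)\Big). \tag{10}
$$
Centers $y\in[1/2,2/3]$ correspond to weights in $[1/2,1]$.

**The reference run.** Fix an admissible setting and a preset schedule. In the lower bounds we put $\sigma=\alpha/2$ and $c_t=\gamma z_t^2/16-\lambda_t$. Then (1) becomes
$$
z_{t+1}=\Phi(z_t,c_t)-\sigma\partial_zW,\qquad x_{t+1}=x_t-\sigma\nabla_xW,\qquad c_{t+1}=\min\{c_t+v_t,\ \gamma z_{t+1}^2/16\},
$$
where
$$\Phi(z,c)=z-\sigma\big(z-1+(\gamma z^2/16-c)_+z\big).$$
On the region $z\in[0,1]$, $c\ge-2$, the slope of $\Phi$ in $z$ lies in $[0,1-\sigma]$ and its slope in $c$ lies in $[0,\sigma]$. This region is invariant: $\Phi(0,c)\ge0$, $\Phi(1,c)\le1$, and a step from inside a window moves $z$ by at most $1/16$. In particular $\lambda_t<3$, so omitting the upper clip is justified. Let $(\bar z_t,\bar c_t)$ be the run with $W=0$.

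**Lemma C.6.** The sequence $\bar z_t$ is nondecreasing. If $|\partial_zW|\le\zeta/2$ at all steps before $t$, then $|z_t-\bar z_t|\le\zeta$.

*Proof.* We have $\bar z_1\ge\bar z_0$. If $\bar z_{t+1}\ge\bar z_t$, then $\bar c_{t+1}\ge\bar c_t$ because $\bar c_t\le\gamma\bar z_t^2/16$. Monotonicity of $\Phi$ gives $\bar z_{t+2}\ge\bar z_{t+1}$.

For the second claim, suppose that $|z_i-\bar z_i|\le\zeta$ and $|c_i-\bar c_i|\le\zeta/8$. Then
$$|z_{i+1}-\bar z_{i+1}|\le(1-\sigma)\zeta+\sigma\zeta/8+\sigma\zeta/2\le\zeta.$$
The bound on $c$ persists because $\gamma z^2/16$ is $\frac18$-Lipschitz on $[0,1]$. ∎

For a horizon $M$, define the *dwell time*
$$
N(y,\delta)=\sigma\cdot\#\{t<M:|\bar z_t-y|\le\delta\}.
$$
Let $\Gamma$ be the supremum of $\operatorname{Gap}(\operatorname{conv}S_M)$ over all instances. Put $I_1=[0.51,0.53]$, $I_2=[0.57,0.59]$ and $I_3=[0.63,0.65]$. Each interval contains $K=\lfloor1/(500\delta)\rfloor$ grid points spaced $10\delta$ apart.

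**Lemma C.7.** There are absolute constants $a,\delta_0>0$ such that, for $\delta\le\delta'\le\delta_0$, each of the following conditions implies $\Gamma\gtrsim\delta'^2$.

(a) $N(y,\delta')\le\delta'^{-2}$ for some $y\in[1/2,2/3]$.

(b) $N(\cdot,\delta)\ge\delta^{-2}$ on $I_1$, and $N(y,\delta')\le a\,\delta^{-1}\delta'^{-2}$ for some $y\in I_2$.

(c) $N(\cdot,\delta)\ge\delta^{-2}$ on $I_1$, $N(\cdot,\delta)\ge\delta^{-5/2}$ on $I_2$, and $N(y,\delta')\le a\,\delta^{-1}\log(1/\delta)\,\delta'^{-2}$ for some $y\in I_3$.

*Proof.* For (a), use one bank of depth zero and scale $\delta'/8$, centered at $y$. Its coordinate changes only inside the window, by at most $\sigma\kappa\delta'^2$ per step. By Lemma C.6, all these steps are counted in $N(y,\delta')$. Hence the coordinate is at most $1/2$ on $\operatorname{conv}S_M$. Every point of this set has $|z-y|>\delta'/4$ or $W\ge\kappa(\delta'/8)^2H(1/2)$. Now apply (10).

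For (b) and (c), place depth-zero banks at the grid points of $I_1$ and a probe at $y$. For (c), also place banks of depth $J=\lfloor\frac14\log_8(1/\delta)\rfloor$ at the grid points of $I_2$.

*Step 1: choosing the functionals.* Consider an auxiliary run in which a term acts only while $z_t$ is in its window. Step 5 shows that it is the true run. For a bank of depth $J$, let $x^\circ$ be the value of $x$ when its window is first entered. For the probe, let $x^\circ$ be the value at the first time $t^\circ\le M$ with $z_t\ge y-0.02$. In both cases set
$$A(x)=\langle x,x^\circ\rangle/\rho^2,\qquad\rho=\|x^\circ\|.$$
Steps 2 and 3 show that $\rho\ge1$. If $t^\circ$ does not exist, give the probe $A=0$.

The proof of Lemma C.6 applies to this run. Until $t^\circ$ we have $|z_t-\bar z_t|\le\delta/2$, so $z_t$ falls at most $\delta$ below any earlier value. Bank windows are at least $2\delta$ apart, so none is visited after a later one has been entered. From $t^\circ$ on, $z_t\ge y-0.02-\delta'$, which is beyond all banks. Finally, each step counted in the dwell time of a bank's center occurs before $t^\circ$ and has $g=0$ for that bank.

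*Step 2: banks of depth zero.* Only $x_k$ changes, and it never decreases. While $x_k\le1/2$, each step with $g=0$ adds at least $\sigma\kappa\delta^2/2$. Hence $x_k$ reaches $\kappa/2$. After these banks,
$$\|x\|^2\ge K\kappa^2/4\gtrsim1/\delta.$$

*Step 3: banks of depth $J$.* Suppose that $\rho^2\ge K\kappa^2/4$ on entry. We show that the bank increases $\|x\|^2$ by at least $J/32$, so this hypothesis passes to the next bank.

During the visit, $x=Ax^\circ+qe_k$, starting from $(A,q)=(1,0)$. With $f_j=\sigma\kappa\delta^28^{-j}H'(L_j)$, one step gives
$$
\Delta q=\sum_jf_j,\qquad \Delta A=-\frac1{8\rho^2}\sum_jjf_j,\qquad\langle x,\Delta x\rangle=\sum_jf_j\Big(q-\frac{jA}8\Big).
$$
Thus $A\le1$. All $f_j$ vanish when $q\ge1+J/8$, so $q\le2+J/8$. It follows that $1-A\le Jq/(8\rho^2)\le1/2$ when $\delta_0$ is small.

Consider a step with $\Delta q>0$, and let $i$ be the least index with $L_i>0$. The sequence $L_j$ is concave in $j$, so $L_{i+m}\le mL_{i+1}$ for $1\le m\le J-i$. Therefore $f_{i+m}\le m8^{1-m}f_{i+1}$, and
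$$
\sum_j(j-i)f_j\le\Delta q\sum_{m\ge1}m^28^{1-m}\le2\Delta q .
$$
This gives $\langle x,\Delta x\rangle\ge(q-iA/8-1/4)\Delta q$.

If $i\ge1$, then $L_{i-1}\le0<L_i$. The inequality $L_i>L_{i-1}$ gives $2^{i-1}g<A/8$, and then $L_{i-1}\le0$ gives $q-iA/8\ge1-A/4\ge3/4$. If $i=0$, then $q-iA/8=q$. In both cases $\langle x,\Delta x\rangle\ge(\min\{q,1\}-1/2)\Delta q$. As $\|\Delta x\|\ge\Delta q$,
$$
\|x+\Delta x\|^2-\|x\|^2\ge\int_q^{q+\Delta q}\big(2\min\{\xi,1\}-1\big)\,d\xi. \tag{11}
$$
Consequently $\|x\|^2$ falls by at most $1/4$ over any part of the visit. If the final value of $q$ is at least one, the whole visit increases $\|x\|^2$ by at least $q-1$.

While $q\le J/16$, a step with $g=0$ has $L_J\ge1$, and hence $\Delta q\ge\sigma\kappa\delta^{9/4}$. The dwell time is at least $\delta^{-5/2}$, and $\kappa\delta^{-1/4}>J/16$ for small $\delta_0$. So $q$ reaches $J/16$, and the increase is at least $J/16-1\ge J/32$. After all these banks,
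$$\|x\|^2\gtrsim\delta^{-1}\log(1/\delta).$$

*Step 4: the probe.* For small $a$, Steps 2 and 3 give $N(y,\delta')\le\rho^2/\delta'^2$ in both (b) and (c). From $t^\circ$ on, $x=Ax^\circ$. Each step in the probe window lowers $A$ by at most $\sigma\kappa\delta'^2/\rho^2$, and it is counted in $N(y,\delta')$ by Lemma C.6. Hence $A\in[1/2,1]$ from $t^\circ$ to $M$.

*Step 5: the auxiliary run is the true run.* The preceding steps show that $x_t\ge0$ throughout. Fix a term with $A\ne0$. Before its $x^\circ$ is recorded, Steps 2 and 3 give $\|x_t\|^2\le\rho^2+1/4$, so $A(x_t)\le2$. Afterwards the coordinates in the support of $x^\circ$ never increase, so $A(x_t)\le1$. By (★), every term has zero gradient whenever the run is outside its window.

*Step 6: the gap.* Take a point of $\operatorname{conv}S_M$. If $|z-y|>\delta'/4$, then (10) is $\gtrsim\delta'^2$. Otherwise the point puts weight at least $0.01$ on checkpoints from $t^\circ$ onward, because earlier ones have $z<y-0.02$ and all have $z\le1$. The probe's functional is nonnegative at every checkpoint, so $A(x)\ge1/200$ by Step 4. Thus $W\ge\kappa\delta'^2H(1/200)$, and (10) is again $\gtrsim\delta'^2$. ∎

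### C.6 Proof of Theorem 3.2

**Upper bound.** We first bound the drift. Let $v=5/T$. Lemma C.4 with $m=\lfloor v^{-2/3}\rfloor$ gives $t_0\le m$ with $\|\theta_{t_0}\|\le3$ and $s_{t_0}\lesssim T^{-1/3}$. Fix $t_1\in[t_0,T]$. Let all sums run over $t_0\le t<t_1$, and put $Q=\sum s_t^2$. Squaring and summing (6) gives
$$
\alpha\sum\|d_t\|^2\le s_{t_0}^2+2v\sqrt{TQ}+Tv^2\lesssim T^{-2/3}+\sqrt{Q/T}.
$$
By (7), (8) and Cauchy–Schwarz,
$$
\|\theta_{t_1}\|^2+\alpha Q\le9+3\alpha\sum\|d_t\|\lesssim T^{1/6}+(TQ)^{1/4}.
$$
By Young's inequality, any fixed multiple of $(TQ)^{1/4}$ is at most $\alpha Q+O(T^{1/3})$. Hence $\rho:=1+\max_{t\le T}\|\theta_t\|$ satisfies $\rho^2\lesssim T^{1/3}$.

Now (6) and (7) give
$$s_{t+1}\le s_t-\frac{\alpha s_t^3}{8\rho^2}+v.$$
The sequence cannot increase from a value above $(8\rho^2v/\alpha)^{1/3}$, and it never increases by more than $v$. So $s_t\lesssim T^{-2/9}$ for $t_0\le t\le T$. For large $T$, at most $1/2$ is released before $t_0$. Lemma C.5 gives the claim.

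**Lower bound.** For $c\in[-2,0]$, let $Z(c)\in[0.3,1]$ solve $c=\gamma Z^2/16+1-1/Z$. It is the fixed point of $\Phi(\cdot,c)$, and it satisfies $1/12\le Z'\le1$ and $Z(0)\ge0.9$. Put $\omega=v/\sigma$, and let $\omega_0$ be a small absolute constant.

*Case 1: $\omega\ge\omega_0$ or $Z(c_0)\ge0.505$.* By induction, $\bar c_t\ge\min\{c_0+vt,0\}$. So after $O(1/\sigma)$ steps the anchor stays at or above $Z^{-1}(0.505)$. From then on, $(0.505-\bar z_t)_+$ contracts by a factor $1-\sigma$ per step. Hence $\bar z_t>0.504$ after $O(1/\sigma)$ steps. Lemma C.7(a), with $y=0.502$ and a small constant $\delta'$, gives a gap $\gtrsim1$.

*Case 2: $\omega<\omega_0$ and $Z(c_0)<0.505$.* While $c_0+vt\le0$, we have $\bar c_t=c_0+vt$. The lag $e_t=Z(\bar c_t)-\bar z_t$ then satisfies $0\le e_{t+1}\le(1-\sigma)e_t+v$, so
$$0\le e_t\le \exp(-\sigma t)+\omega.$$
If $vt\le0.003$, then $\bar z_t\le0.508$. Thus, if $vT\le0.003$, the instance $W=0$ has gap $\gtrsim1$ at $\lambda=1/2$. We may therefore assume that $\omega\ge v\gtrsim1/T$.

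Once $vt\ge0.003$, the lag is at most $2\omega$. The value $Z(\bar c_t)$ advances by between $v/12$ and $v$ per step until $\bar z_t$ has passed $0.8$. Choose $M\ge T$ beyond that time. Counting steps gives
$$
h/\omega\le N(y,h)\le50h/\omega\qquad\text{for }y\in[0.51,0.65],\quad 3\omega\le h\le10^{-3}.
$$
Take $\delta=\omega^{1/3}$ and $\delta'=(a/50)^{1/3}\omega^{2/9}$. For small $\omega_0$ we have $3\omega\le\delta\le\delta'\le\delta_0$, and condition (b) of Lemma C.7 holds. Since $S_T\subseteq S_M$, some instance has
$$\operatorname{Gap}(\operatorname{conv}S_T)\gtrsim\omega^{4/9}\gtrsim T^{-4/9}.\qquad∎$$

In the standard setting with $v=5/T$, Step 2 of Lemma C.7 gives $\max_{t\le T}\|\theta_t\|^2\gtrsim T^{1/3}$ on this instance. The drift bound is therefore sharp as well.

### C.7 Proof of Theorem 3.3

**Upper bound.** Split the first $K\tau$ steps into $K$ stages of length $\tau$. Only the last step of a stage has a release. Consider the first $m\le\tau$ steps of a stage starting at time $b$. By (6), $s_{b+i}^2\ge\alpha\sum_{j=i}^{m-1}\|d_{b+j}\|^2$ for $i<m$. Summing (8) and using (7),
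$$
\|\theta_{b+m}\|^2-\|\theta_b\|^2\le\sum_{j<m}\Big(3\alpha\|d_{b+j}\|-(j+1)\alpha^2\|d_{b+j}\|^2\Big)\le\sum_{j<m}\frac9{4(j+1)} .
$$
Thus $\rho:=1+\max_{t\le K\tau}\|\theta_t\|$ satisfies $\rho^2\lesssim K\log T$.

Put $\hat s_t^2=s_t^2-\alpha\|d_t\|^2$. By (7), $\hat s_t^2\le s_t^2-\alpha s_t^4/(4\rho^2)$. Hence $\hat s_t^{-2}\ge s_t^{-2}+\alpha/(4\rho^2)$, with $1/0=\infty$. At the last step of each stage,
$$
\hat s_t^2\le\frac{4\rho^2}{\alpha\tau}\lesssim\frac{K^2\log T}T\lesssim\delta^2 .
$$
By (6), $s_t\lesssim\delta$ for $\tau\le t\le K\tau$. Lemma C.5 with $t_0=\tau$ and $t_1=K\tau$ gives a gap $\lesssim\delta^2=\sqrt{\log T/T}$.

**Lower bound.** Take $M=T$ and $\delta'=\delta$ sufficiently small. Suppose that all three conditions of Lemma C.7 fail. Failure of (a) gives $N(\cdot,\delta)>\delta^{-2}$ on $I_1$. Failure of (b) then gives $N(\cdot,\delta)>a\delta^{-3}\ge\delta^{-5/2}$ on $I_2$. Failure of (c) then gives $N(\cdot,\delta)>a\delta^{-3}\log(1/\delta)$ on $I_3$.

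The grid points of $I_3$ count disjoint sets of steps, so
$$T\gtrsim\delta^{-4}\log(1/\delta).$$
This is false for $\delta=a'(\log T/T)^{1/4}$ with a small absolute constant $a'$. For this $\delta$ one of the conditions holds, and $\Gamma\gtrsim\sqrt{\log T/T}$. ∎

### C.8 Proof of Theorem 3.4

**Upper bound.** Let $m=\lceil\delta^{-2}\rceil$. If no release occurs before time $m$, take $t_0$ from Lemma C.4. Otherwise let $t_0$ be the first release time, where $s_{t_0}\le\delta$ by (2) and (7). In both cases $t_0\le m$, no release precedes $t_0$, and $s_{t_0}\le7\delta$. Lemma C.4 also gives $\|\theta_{t_0}\|\le3$.

A release occurs only when $s_t\le\delta$. By (6), $s_t\le7\delta$ for all $t\ge t_0$, and
$$
\alpha\sum_{t_0\le t<T}\|d_t\|^2\le49\delta^2+3K\delta^2\lesssim\delta .
$$
Suppose that fewer than $K$ releases occur. Then at least $T-m-K$ steps from $t_0$ on have $w_t>\delta^2/2$, and the others have $w_t\ge0$. Summing (8) gives
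$$
\alpha(T-m-K)\delta^2\le9+3\alpha\sum_{t_0\le t<T}\|d_t\|\lesssim1+\sqrt{T\delta}.
$$
This implies $T\lesssim\delta^{-3}$, which is false for large $C_0$. All $K$ releases therefore occur, and Lemma C.5 gives $\operatorname{Gap}(S_T)\le98\delta^2$.

**Lower bound.** Use depth-zero banks at the $K=\lfloor1/(500\delta)\rfloor$ grid points of $I_1$. Since $r$ does not depend on $x$, a step (3) changes $x$ by $-(a_t/2)\nabla_xW$, which is coordinatewise nonnegative. So $x\ge0$ throughout.

The largest value of $x_k$ over the checkpoints can increase only when $\tilde\theta_t$ lies in window $k$, and then by at most $\kappa\delta^2$. Some window is used at most $T/K$ times. If $\delta$ is a small constant multiple of $T^{-1/3}$, its coordinate is at most $1/2$ on $\operatorname{conv}S_T$. Let $y$ be its center. Every point of $\operatorname{conv}S_T$ has $|z-y|>2\delta$ or $W\ge\kappa\delta^2H(1/2)$. By (10), the gap is $\gtrsim T^{-2/3}$. ∎

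### C.9 Demonstration of Remark 3.5

**Weight decay.** Replace $u$ by $u+\frac\mu2\|\theta\|^2$ with $\mu=T^{-2/3}$. The regularized minimizers have norm at most $\|p_\lambda\|$, so Assumption 2.1 holds with $G=2$ and $R=1$. Run the constant schedule in the standard setting for these constants.

After normalization, $P_c$ is $\mu/2$-strongly convex, so $\|d_t\|^2\ge\mu s_t^2/2$. By (6), $s_{t+1}\le(1-\alpha\mu/4)s_t+v$. With $t_0$ as in Appendix C.6,
$$s_t\le s_{t_0}+\frac{4v}{\alpha\mu}\lesssim T^{-1/3}\qquad(t\ge t_0).$$
Lemma C.5 gives a gap $O(T^{-2/3})$ for the regularized losses. Removing the regularizer adds at most $\mu/2$.

**Restarts.** Take a grid of spacing $\delta=T^{-1/3}$ in $[-1,2]$, and divide the $T$ steps equally among its anchors. For each anchor $c$, run gradient descent on $P_c$ from $0$ with $\alpha=1/32$. Lemma C.1 applies throughout. Inequality (9), with the anchor fixed and $p$ a minimizer of $P_c$, gives an iterate with $s(\theta,c)^2\lesssim1/(\delta T)=\delta^2$. Every $c_\lambda$ is within $\delta$ of the grid, so Lemma C.2 gives a gap $O(\delta^2)$. ∎

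## D Limitations

The results are worst-case statements for convex losses and exact gradients, and we report no experiments. They do not cover deep networks or minibatch noise. The schedules need upper bounds on $G$ and $R$, the weights stay in a fixed positive range, and the constants are not optimized. The hard instances have dimension up to order $T^{1/3}$.

Optimality is relative to the stated classes. Theorems 3.2 and 3.3 do not treat gains above one. Theorem 3.4 excludes momentum, and some such restriction is needed: solving $O(\eta^{-1/2})$ subproblems to accuracy $\eta$ by accelerated gradient descent takes $O(1/\eta)$ gradients. We have not determined the optimal tolerance schedules for implicit surgery with momentum.
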